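# The Optimal Hessian Dependence in Generalization Bounds for Cross-Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei, Kakade and Ma (2020) supported their analysis of dropout with a generalization bound for linear models under the cross-entropy loss, which improves when the loss Jacobians and Hessians are small on the training set. We find the sharp form of this bound. For weights of Frobenius norm at most $A$, inputs in the unit ball and training loss at most $L$, the generalization gap is $O(\sqrt{L\eta}+\eta)$ plus confidence terms, where $\eta\le A^2/n$ is an explicit function of the empirical Hessian trace. This removes the Jacobian term from the earlier bound and gives an optimistic rate for cross-entropy with no logarithmic factors. We prove a lower bound that matches up to constants for any bounded number of classes, and for arbitrarily many classes in a wide range of parameters.

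## 1 Introduction

Dropout penalizes derivatives of the loss at the training examples. To explain why such penalties help, Wei et al. (2020, Theorem 4.1) considered linear models with $c$ classes and the cross-entropy loss truncated at $B$. Let $L_P$ and $L_n$ be the population and training losses. Let $\mu(W)$ and $\nu(W)$ be the training averages of the norm of the loss Jacobian and the trace of the loss Hessian. They proved that, with probability $1-\delta$, every $W$ with $\|W^\top\|_{2,1}\le A$ satisfies

$$
L_P(W)-1.01L_n(W)\lesssim \frac{(A\mu(W))^{2/3}(\theta B)^{1/3}}{n^{1/3}}+\frac{A\sqrt{B\nu(W)\theta}}{\sqrt n}+\frac{BA^2\theta}{n\big(\log^2\frac{BA^2\theta}{\nu(W)n}+1\big)}+\zeta' . \tag{1.1}
$$

Here $\theta=\log^3(nc)\max_i\|x_i\|^2$ and $\zeta'=B(\log(1/\delta)+\log\log n)/n$.

The main competing bound ignores these derivatives. Extending Srebro et al. (2010), Reeve and Kabán (2020) obtain a gap of order $\sqrt{L_n\Gamma}+\Gamma$, where $\Gamma$ is at least of order $A^2\log^3(nc)/n$ for unit inputs. Neither bound dominates the other, so it has been unclear how much a small Hessian can guarantee. We address this question with four contributions.

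1. We prove a Hessian-dependent bound with coefficient $1$ on the training loss and no Jacobian term (Theorem 3.1). It needs only a Frobenius norm constraint, and it stays bounded as $c\to\infty$.

2. As a special case, we obtain the optimistic rate $\sqrt{LA^2/n}+A^2/n$. To our knowledge, this is the first uniform optimistic rate for cross-entropy with no logarithmic factor. The truncation level enters this rate only through the confidence term.

3. We recover the data-dependent form of (1.1), with a complexity term that is smaller by a factor of order at least $\log^2(nc)$ for every $W$ (Corollary 3.1).

4. We prove a matching lower bound (Theorem 3.2). For a bounded number of classes, it determines the worst-case gap jointly in the norm, sample size, truncation level, training loss, Hessian trace and confidence.

## 2 Preliminaries

**Notation.** We write $a\wedge b=\min\{a,b\}$ and $\|X\|_{L^2}=(\mathbb EX^2)^{1/2}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, which we do not optimize. The norm $\|W^\top\|_{2,1}$ is the sum of the Euclidean norms of the rows of $W$, so it is at least $\|W\|_F$. The training set consists of $n\ge3$ i.i.d. examples from $P$. Labels lie in $[c]$ with $c\ge2$, and inputs have any finite dimension.

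**Cross-entropy.** For logits $h\in\mathbb R^c$, let $p(h)$ be the softmax vector and $\ell_y(h)=-\log p_y(h)$. The losses $L_P(W)$ and $L_n(W)$ are averages of $\ell_y(Wx)\wedge B$. Since $\nabla\ell_y=p-e_y$ and $\operatorname{tr}\nabla^2\ell_y=1-\|p\|^2$, we have

$$
\mu(W)=\frac1n\sum_i\|p(Wx_i)-e_{y_i}\|,\qquad \nu(W)=\frac1n\sum_i\big(1-\|p(Wx_i)\|^2\big).
$$

**Log-odds.** Put $v_j(h)=\log\sum_{k\ne j}e^{h_k-h_j}$ and $v_*=\min_jv_j$. The minimum is attained at a most likely class. From $e^{v_j}=(1-p_j)/p_j$ we get

$$
\ell_j=\log(1+e^{v_j}),\qquad \ell_y=h_j-h_y+\ell_j\ge -v_j\quad(y\ne j), \tag{2.1}
$$

$$
1-\|p\|^2\le2e^{v_j},\qquad 1\wedge e^{v_*}\le2(1-\max_jp_j)\le 2\min\{1-\|p\|^2,\ \ell_y\wedge1\}. \tag{2.2}
$$

## 3 Characterizing the Generalization Gap

### 3.1 The Jacobian Term is Unnecessary

Fix $A,R,L\ge0$, $B,\nu>0$ and $\delta\in(0,1)$. Let $\alpha=A^2R^2/n$ and $\bar c=c\wedge(n+AR)$, and define

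$$
\Lambda=\log\Big(e+\frac{L+(B\wedge1)\alpha}{\nu}\Big),\qquad 
\tau=1\wedge\Big(\frac L{B\wedge\Lambda}+\frac\alpha{\Lambda^2}+\frac1n\Big),\qquad T=\log\frac{e\bar c}\tau,
$$

$$
\eta=\alpha\,\frac{(B\wedge\Lambda)(\Lambda\wedge T)}{\Lambda^2},\qquad \zeta=\frac{B\log(2/\delta)}n .
$$

**Theorem 3.1.** *Suppose $\|x\|\le R$ almost surely. With probability at least $1-\delta$, every $W$ with $\|W\|_F\le A$, $L_n(W)\le L$ and $\nu(W)\le\nu$ satisfies*

$$
L_P(W)-L_n(W)\lesssim\sqrt{L(\eta+\zeta)}+\eta+\zeta .
$$

The proof is in Appendix A.

**Interpretation.** We always have $\eta\le(B\wedge1)\alpha$ and $\nu(W)\le1$. With no assumption on the Hessian, the gap is therefore $\lesssim\sqrt{L(\alpha+\zeta)}+\alpha+\zeta$. Taking $B=\log c+2AR$ gives this rate for the untruncated loss.

A small Hessian means that most training predictions, right or wrong, have a logit margin of order at least $\Lambda$. The resulting gain has four regimes.

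| Value of $\eta$ | $\Lambda\le T$ | $\Lambda\ge T$ |
|---|---|---|
| $B\le\Lambda$ | $\alpha B/\Lambda$ | $\alpha BT/\Lambda^2$ |
| $B\ge\Lambda$ | $\alpha$ | $\alpha T/\Lambda$ |

The levels $R$, $L$ and $\nu$ can be read from the data, at the same $\log\log n$ cost as in (1.1). Let $\kappa=\max_i\|x_i\|$, $\hat\alpha=A^2\kappa^2/n$ and $T_0=\log\big(en(c\wedge(n+A\kappa))\big)$. Set

$$
\Lambda_W=\log\Big(e+\frac{(B\wedge1)\hat\alpha}{\nu(W)}\Big),\qquad \eta_W=\hat\alpha\,\frac{(B\wedge\Lambda_W)(\Lambda_W\wedge T_0)}{\Lambda_W^2}.
$$

**Corollary 3.1.** *For any $P$, with probability at least $1-\delta$, every $W$ with $\|W\|_F\le A$ satisfies*

$$
L_P(W)-L_n(W)\lesssim\sqrt{L_n(W)(\eta_W+\zeta')}+\eta_W+\zeta' .
$$

*In particular, $L_P(W)-1.01L_n(W)\lesssim\eta_W+\zeta'$.*

Section A.5 shows that the second and third terms of (1.1) alone sum to at least a constant times $\eta_W\log^2(nc)$.

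### 3.2 The Hessian Dependence is Optimal

Let $\eta_-$ denote $\eta$ with $T$ replaced by $\log(e/\tau)$.

**Theorem 3.2.** *There is a universal constant $C$ with the following property. Suppose $R=1$, $0<\nu\le L\le1$, $\delta\le1/4$, $A\ge C\log(c/\nu)$, $1\le B\le3A$ and $\eta_-+\zeta\le1$. Then there is a distribution with unit inputs for which, with probability at least $\delta$, some $W$ satisfies $\|W^\top\|_{2,1}\le A$, $L_n(W)\le L$, $\nu(W)\le\nu$ and*

$$
L_P(W)-L_n(W)\gtrsim\sqrt{L(\eta_-+\zeta)}+\eta_-+\zeta .
$$

The proof is in Appendix B. The conditions relating the parameters exclude little. For $B\ge1$ we always have $\nu(W)\le2L_n(W)$. For $\nu\le1/4$, the constraint $\nu(W)\le\nu$ is infeasible unless $A\gtrsim\log(c/\nu)$. Finally, the loss never exceeds $\log c+2A\le3A$.

The two theorems agree up to constants whenever $\Lambda\wedge\log\bar c\lesssim\log(e/\tau)$. This always holds for bounded $c$. It also holds for arbitrary $c$ if $\Lambda\lesssim\log(e/\tau)$, or if $\tau$ is polynomially small in $n+A$. In the remaining range, $\eta/\eta_-=O(\log\bar c)$, and we do not determine the exact dependence on $c$.

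Allowing the factor $1.01$ does not remove the lower bound. If $L=\nu$ and $\nu/\alpha$ is below a small constant, then $0.01L$ is negligible against $\eta_-\ge\alpha/\Lambda^2$. The weights in Theorem 3.2 then also have a small Jacobian, since $\mu(W)\le\sqrt2L_n(W)\le\sqrt2\nu$.

### 3.3 Removing the Logarithms

We view the weights as a function of the random signs that split a double sample into training and test halves. We reveal them at increasing precision, and pay for each step according to the information it carries.

At coarse precision, we use partitions on whose cells the weights are sub-Gaussian. Their entropies are charged to increments of a single squared norm. All scales thus share one budget of $A^2$, whereas a covering argument spends it again at every scale.

At fine precision, we add Gaussian noise. Averaging over the noise cancels the first-order term of the loss, so the increments are governed by its second derivatives and sum geometrically. A smaller Hessian permits an earlier switch from the first method to the second.

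## 4 Related Work

The closest result is (1.1). Optimistic rates for smooth losses are due to Srebro et al. (2010). Reeve and Kabán (2020) and Schliserman and Koren (2025) give multiclass versions, with polylogarithmic factors and no dependence on the empirical Hessian.

For the binary zero-one loss, Larsen and Schalburg (2025) prove a margin bound matching the lower bound of Grønlund et al. (2020). Our bound has the same shape when $c=2$, $B=1$ and $\Lambda\ge T$. Our lower bound adapts the idea, used by Grønlund et al., of misclassifying undersampled points.

Gaussian smoothing in PAC-Bayes bounds goes back to Langford and Shawe-Taylor (2002). Nakakita (2024) combines it with a Laplacian expansion for binary logistic regression. Lemire Paquin et al. (2026) bound the generalization gap of the smoothing error for general smooth losses. Both obtain $n^{-1/2}$ rates, and the latter's bound for linear models grows polynomially in $c$. Our fine-scale argument is a localized, multiscale version of this idea.

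We also use chaining with information (Audibert and Bousquet, 2007; Asadi et al., 2018), information bounds on a double sample (Steinke and Zakynthinou, 2020), offset complexities (Liang et al., 2015), and the coupling of Marton (1996). Our partitions come from an energy increment argument in the style of Frieze and Kannan (1999). Related decompositions of measures appear in Austin (2018), Eldan (2020), and El Alaoui and Montanari (2022). Telescoping a norm across scales is familiar from generic chaining; see van Handel (2018).

## 5 Conclusion

We determined how much a small loss Hessian can guarantee for linear models under cross-entropy. It acts as a margin of size $\Lambda$, and the optimistic rate needs neither a Jacobian term nor extra logarithmic factors. The exact dependence on $c$ in the range left open in Section 3.2, and an equally sharp bound for deep networks, remain to be found.

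## A Proof of Theorem 3.1

We state three lemmas in a normalized setting, deduce the theorem, and then prove the lemmas.

In this setting $B\ge1$. An example is a triple $z=(x,y,o)$ with $\|x\|\le1$ and an offset $o\in\mathbb R^c$, and its logits are $h=Wx+o$. Fix $\gamma\ge32$ and $\tau\in(0,1]$, and put

$$
T_c=\log\frac{ec}\tau,\qquad b=B\wedge\gamma,\qquad \sigma^2=\frac{\gamma^2}{32(\gamma\wedge T_c)}\in[1,\gamma^2],\qquad d=\frac{A^2}{\sigma^2}.
$$

We call $\gamma\le T_c$ *Regime I* and $\gamma>T_c$ *Regime II*.

Fix a concave nondecreasing $C^2$ function $\chi$ on $\mathbb R$ that is the identity on $(-\infty,B]$, is constant on $[2B,\infty)$, and has $|\chi''|\le2/B$. Define

$$
f(h)=\chi(\ell_y(h)),\qquad\psi(h)=1\wedge e^{\gamma+v_*(h)}.
$$

Then $f\wedge B=\ell_y\wedge B$ and $f\le2(\ell_y\wedge B)$. We write $f(W;z)$, $\psi(W;z)$ and $v_*(W;z)$ for the values at the logits of $z$. A random vector $\epsilon\in\{\pm1\}^n$ has *divergence at most $D$* if its KL divergence from the uniform law is at most $D$.

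**Lemma A.1.** *Fix at most $n$ examples, and write $f_i(W)=f(W;z_i)$ and $\psi_i(W)=\psi(W;z_i)$. There is a universal $C$ such that, for uniform $\epsilon$ and all $\lambda\in(0,1]$,*

$$
\mathbb E\max_{\|W\|_F\le A}\sum_i\Big[\epsilon_if_i(W)-C\lambda f_i(W)-Cb(1\wedge\lambda\gamma^2)\psi_i(W)\Big]\le C\Big(\lambda nb\tau+\frac{bd}\lambda\Big).
$$

The next lemma carries a small Hessian from the training half to the whole double sample.

**Lemma A.2.** *Fix examples $z_i^\pm$ for $i\in[n]$. Let $\epsilon$ have divergence at most $D$. Suppose $W=W(\epsilon)$ always satisfies $\|W\|_F\le A$ and $\sum_i\big(1\wedge e^{v_*(W;z_i^{-\epsilon_i})}\big)\le n\nu'$. Then for all $\lambda\in(0,1]$,*

$$
\mathbb E\sum_{i,\pm}\psi(W;z_i^\pm)\lesssim ne^{3\gamma}\nu'+\lambda n\tau+d/\lambda+D .
$$

**Lemma A.3** (Marton's coupling). *If $\epsilon$ has divergence at most $D$, it can be coupled with a uniform $\epsilon'$ so that, for all functions $a_i$,*

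$$
\mathbb E\sum_i(\epsilon_i-\epsilon_i')a_i(\epsilon)\le\Big(8D\,\mathbb E\sum_ia_i(\epsilon)^2\Big)^{1/2}.
$$

We also use the contraction inequality of Meir and Zhang (2003, Lemma 5). It states that if $|a_i(W)-a_i(W')|\le|a_i'(W)-a_i'(W')|$ for all $i,W,W'$, then for uniform signs and any function $r$,

$$
\mathbb E\sup_W\Big[\sum_i\epsilon_ia_i(W)-r(W)\Big]\le\mathbb E\sup_W\Big[\sum_i\epsilon_ia_i'(W)-r(W)\Big]. \tag{A.1}
$$

*Proof of Theorem 3.1.* Rescale so that $R=1$. Let $\Delta=C_0(\sqrt{L(\eta+\zeta)}+\eta+\zeta)$ for a large constant $C_0$. Suppose that, with probability above $\delta$, some admissible $W$ has a gap $u>2\Delta$. We derive a contradiction. No hidden constant below depends on $C_0$.

**Step 1: fixing a double sample.** The average loss of such a $W$ on $n$ fresh examples has variance at most $B(L+u)/n\le u^2/8$. By Chebyshev's inequality, it exceeds $L_n(W)+\Delta$ with probability at least $1/2$.

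By exchangeability, there are then fixed examples $z_i^\pm$ and a set $E\subseteq\{\pm1\}^n$ of density above $\delta/2$ with the following property. For each $\epsilon\in E$, some $W(\epsilon)$ is admissible on the training half $(z_i^{-\epsilon_i})_i$, and its loss on the test half $(z_i^{\epsilon_i})_i$ is larger by at least $\Delta$. Let $\epsilon$ be uniform on $E$. Its divergence is at most $D=\log(2/\delta)$.

**Step 2: reducing the number of classes.** Let $N=\lceil16A^2n^2\rceil$, and suppose $c>2n+N+1$. In each $W(\epsilon)$, sort by decreasing norm the rows of the classes that label none of the $2n$ examples. This changes neither the losses nor $v_*$.

Set all but the first $N$ of these rows to zero. Each deleted row has norm at most $1/(4n)$. Hence $v_y$ moves by at most $1/(4n)$, and $v_*$ by at most $1/(2n)$. Each truncated loss changes by a factor of at most $e^{1/(4n)}$, and so by at most $B/(4n)$.

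Merge the deleted classes into one class whose offset is the logarithm of their number. This preserves the losses and does not increase $v_*$.

We may now assume $T_c\lesssim T$. The training loss is at most $2L$, and the gap between the halves is at least $\Delta/2$. By (2.2), the training average of $1\wedge e^{v_*}$ is $\lesssim\nu$.

**Step 3: reducing to $B\ge1$.** If $B<1$, add $\log B$ to the offset of the true label of each example. This multiplies $1\wedge e^{v_*}$ by at most $1/B$. If $\ell'$ is the new cross-entropy loss, then

$$
(\ell\wedge B)/B=\varphi(\ell'\wedge1),\qquad \varphi(r)=1\wedge B^{-1}\log(1+B(e^r-1)).
$$

On $[0,1]$, the function $\varphi$ is $e$-Lipschitz and satisfies $r\le\varphi(r)\le er$. Replace $(B,L,\nu)$ by $(1,L/B,\nu/B)$. This preserves $\Lambda$, $\tau$ and $T$, and divides $\eta$, $\zeta$ and $\Delta$ by the old $B$.

In either case we now have $B\ge1$ and a loss $q(W;z)\in[0,B]$ that is an $e$-Lipschitz function of $f(W;z)$, with $f/2\le q\le ef$. By (2.2), the training average of $1\wedge e^{v_*}$ is at most some $\nu'\lesssim\nu\wedge L$.

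**Step 4: bounding the gap.** Take $\gamma=32+\Lambda/8$, and take $\tau$ as in the theorem. The definitions give

$$
\frac{bd}n\lesssim\eta,\qquad b\tau\lesssim L+\eta+\zeta,\qquad \gamma^3e^{3\gamma}\nu'\lesssim\frac{e^\Lambda(\nu\wedge L)}{\Lambda^2}\lesssim \frac{L+\alpha}{\Lambda^2}\le L+\eta. \tag{A.2}
$$

Let $a_i=q(W;z_i^+)-q(W;z_i^-)$, where $W=W(\epsilon)$. The expected gap is $\mathsf G=\frac1n\mathbb E\sum_i\epsilon_ia_i\ge\Delta/2$. Let $\mathsf F$ and $\mathsf\Psi$ be the expected sums of $f$ and $\psi$ over all $2n$ examples. Then $\mathsf F\lesssim n(L+\mathsf G)$ and $\mathbb E\sum_ia_i^2\le eB\mathsf F$.

Use Lemma A.3 to replace the signs multiplying $a_i$ by uniform signs $\epsilon'$. Apply (A.1) and Lemma A.1 to $(z_i^+)$ with signs $\epsilon'$, and to $(z_i^-)$ with signs $-\epsilon'$. This gives

$$
n\mathsf G\lesssim\sqrt{DB\mathsf F}+\lambda\mathsf F+b(1\wedge\lambda\gamma^2)\mathsf\Psi+\lambda nb\tau+bd/\lambda .
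$$

By Lemma A.2, the third term is $\lesssim\lambda n\gamma^3e^{3\gamma}\nu'+\lambda nb\tau+bd/\lambda+BD$. Together with (A.2), this yields

$$
\mathsf G\lesssim\lambda(L+\mathsf G)+(\eta+\zeta)/\lambda\qquad\text{for all }\lambda\in(0,1].
$$

Take $\lambda$ to be a small constant times $1\wedge\sqrt{(\eta+\zeta)/L}$. Then $\mathsf G\lesssim\sqrt{L(\eta+\zeta)}+\eta+\zeta$, which contradicts $\mathsf G\ge\Delta/2$ for large $C_0$. ∎

**Remark.** The proof also applies to unrestricted $P$ if examples with $\|x\|>R$ are assigned zero loss and zero Hessian. Such examples are left out of every sum.

### A.1 Proof of Lemma A.1

Call a random vector $\xi\in\mathbb R^c$ an *$s$-perturbation* if

$$
\Pr(\xi_k-\xi_j\ge r)\le e^{1-r^2/(4s)}\qquad\text{for all }j,k\text{ and }r>0 .
$$

An example is $N(0,uI)$ with $u\le s$. A *shift* of $\xi$ is a variable $Z=\log\sum_kw_ke^{\xi_k-\xi_j}$, where $j$ and the probability vector $w$ are fixed. For fixed $h$, the difference $v_j(h+\xi)-v_j(h)$ is a shift.

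We use five claims, proved in Section A.3. Below, $g$ is a standard Gaussian vector and $G$ is a standard Gaussian matrix, both independent of everything else. We write $s_k=2^k\sigma^2$ and $Q_rf(h)=\mathbb Ef(h+\sqrt r g)$.

**Claim A.1.** *Let $Z$ be a shift of an $s$-perturbation.*

*(a) For $a\ge1$, we have $\mathbb Ee^{a|Z|}\le8e^{2a^2s}$. If $s\ge1$, then $\mathbb EZ^2\lesssim s^2$.*

*(b) For $\rho\ge\sqrt s$, we have $\Pr(|Z|>\rho)\le2ec\,e^{-\rho^2/(4s)}$ and $\mathbb E[Z^2;|Z|>\rho]\lesssim c\rho^2e^{-\rho^2/(4s)}$.*

*(c) If $s\le\sigma^2$, then $\Pr(|Z|>\gamma/2)\le1/e$ and $\|Z\|_{L^2}\lesssim\gamma$. Moreover, for all $a\ge0$,*

$$
\big\|\min\{ae^{|Z|-\gamma/2},\,1+|Z|/\gamma\}\big\|_{L^2}\lesssim a+\tau e^{-\sigma^2/s}.
$$

**Claim A.2.** *Let $\epsilon$ have divergence at most $D$. Let $Y$ be a function of $\epsilon$ with entropy $H$, and let $U=W(\epsilon)+\sqrt tG$ with $\|W(\epsilon)\|_F\le A$. For bounded functions $a_i$,*

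$$
\mathbb E\sum_i\epsilon_ia_i(Y,U)\le\Big(2\Big(D+H+\frac{A^2}{2t}\Big)\,\mathbb E\sum_ia_i(Y,U)^2\Big)^{1/2}.
$$

*The term $A^2/(2t)$ may be dropped if the $a_i$ depend only on $Y$.*

**Claim A.3.** *Let $W$ be a random matrix on a finite probability space, with $\|W\|_F\le A$. There are partitions $\mathcal P_0,\dots,\mathcal P_J$, each refining the next and with $\mathcal P_J$ trivial, such that:*

*(a) their entropies satisfy $\sum_ks_kH_k\le A^2$;*

*(b) conditionally on any cell of $\mathcal P_k$, the vector $(W-\mathbb E[W\mid\mathcal P_k])x$ is an $s_k$-perturbation for every $\|x\|\le1$.*

**Claim A.4.** *There are functions $V_k\ge0$ on $[0,2B]$ with $\sum_{k\ge0}V_k(r)/s_k\lesssim b(r+b\tau)/\sigma^2$ such that, for every $h$ and every $s_k$-perturbation $\xi$,*

$$
\operatorname{Var}f(h+\xi)\lesssim\mathbb EV_k(f(h+\xi)).
$$

**Claim A.5.** *Let $0<t\le\sigma^2$, and let $r,r'\ge0$ satisfy $r+r'\le t$. For every $h$,*

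$$
\|(f-Q_rf)(h+\sqrt{r'}g)\|_{L^2}\lesssim b(t\wedge1)\psi(h)+b\tau e^{-\sigma^2/t}+\frac t{\sigma^2}(f(h)\wedge b), \tag{A.3}
$$

$$
\mathbb E\big(f(h+\sqrt rg)-f(h)\big)^2\lesssim bf(h)+b^2\psi(h)+b^2\tau . \tag{A.4}
$$

*Proof of Lemma A.1.* Let $W=W(\epsilon)$ be any map into the Frobenius ball of radius $A$. Put

$$
\mathsf M=\mathbb E\sum_if_i(W)+nb\tau,\qquad\mathsf\Psi=\mathbb E\sum_i\psi_i(W).
$$

We show that

$$
\mathbb E\sum_i\epsilon_if_i(W)\lesssim\lambda\mathsf M+b(1\wedge\lambda\gamma^2)\mathsf\Psi+bd/\lambda . \tag{A.5}
$$

The lemma follows by taking $W(\epsilon)$ to be a maximizer.

**Coarse scales.** Take the partitions of Claim A.3. Let $m_{ik}=\mathbb E[f_i(W)\mid\mathcal P_k]$ and $S_k=\sum_i\mathbb E\operatorname{Var}(f_i(W)\mid\mathcal P_k)$. Applying Claim A.4 in each cell gives

$$
\sum_kS_k/s_k\lesssim b\mathsf M/\sigma^2. \tag{A.6}
$$

Each $m_{iJ}$ is constant, so $\mathbb E\epsilon_im_{iJ}=0$. Also, $\sum_i\mathbb E(m_{ik}-m_{i,k+1})^2\le S_{k+1}$. Claim A.2 and Cauchy–Schwarz therefore give

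$$
\mathbb E\sum_i\epsilon_im_{i0}\le\sum_{k<J}\sqrt{2H_kS_{k+1}}\lesssim\Big(\sum_ks_kH_k\Big)^{1/2}\Big(\sum_k\frac{S_k}{s_k}\Big)^{1/2}\lesssim\sqrt{bd\,\mathsf M}.
$$

**Switching to Gaussian noise.** Claim A.3 gives $H_0\le d$, and (A.6) gives $S_0\lesssim b\mathsf M$. Apply Claim A.2 to the cell of $\mathcal P_0$ and to $U=W+\sigma G$. By (A.4),

$$
\mathbb E\sum_i\epsilon_i\big(f_i(W+\sigma G)-m_{i0}\big)\lesssim\sqrt{bd\,\mathsf M}+b\sqrt{d\,\mathsf\Psi}.
$$

**Fine scales.** Let $t_k=2^{-k}\sigma^2$ and $Q_tf_i(W)=\mathbb E_Gf_i(W+\sqrt tG)$. Since $t_k=2t_{k+1}$,

$$
(Q_{t_{k+1}}f_i-Q_{t_k}f_i)(W)=\mathbb E_G\,(f_i-Q_{t_{k+1}}f_i)(W+\sqrt{t_{k+1}}G).
$$

Apply Claim A.2, noting that $A^2/(2t_{k+1})=2^kd$. Bound the second moments by (A.3), with $t=t_k$ and $r=r'=t_{k+1}\|x_i\|^2$. This yields

$$
\mathbb E\sum_i\epsilon_i(Q_{t_{k+1}}f_i-Q_{t_k}f_i)(W)\lesssim 2^{k/2}(t_k\wedge1)\,b\sqrt{d\,\mathsf\Psi}+2^{-k/2}\sqrt{bd\,\mathsf M}.
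$$

After $K$ levels, (A.3) with $r'=0$ bounds the remainder:

$$
\mathbb E\sum_i|f_i-Q_{t_K}f_i|(W)\lesssim b(t_K\wedge1)\mathsf\Psi+2^{-K}\mathsf M .
$$

Adding the pieces, we obtain for every $K\ge0$

$$
\mathbb E\sum_i\epsilon_if_i(W)\lesssim\sqrt{bd\,\mathsf M}+2^{-K}\mathsf M+b(t_K\wedge1)\mathsf\Psi+b\sqrt{d\,\mathsf\Psi}\sum_{k=0}^K2^{k/2}(t_k\wedge1).
$$

The first term is at most $\lambda\mathsf M+bd/\lambda$.

If $\lambda\gamma^2\ge1$, take $K=\lceil\log_2(1/\lambda)\rceil$. The last two terms are then $\lesssim b\mathsf\Psi+bd/\lambda$.

Otherwise let $K\to\infty$. The middle two terms vanish and the series is $\lesssim\sigma\le\gamma$. Finally, $b\gamma\sqrt{d\,\mathsf\Psi}\le\lambda\gamma^2b\mathsf\Psi+bd/\lambda$. Both cases give (A.5). ∎

### A.2 Proofs of Lemmas A.2 and A.3

*Proof of Lemma A.2.* Let $\tilde\psi(h)=1\wedge e^{2\gamma+v_*(h)}$. We first show that every $\lambda\sigma^2$-perturbation $\xi$ satisfies

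$$
\psi(h)\lesssim\mathbb E\tilde\psi(h+\xi)\lesssim e^{3\gamma}(1\wedge e^{v_*(h)})+\lambda\tau. \tag{A.7}
$$

The upper bound is trivial if $v_*(h)\ge0$. Otherwise, let $j$ be a most likely class at $h$. Then $v_*(h+\xi)\le v_j(h+\xi)=v_*(h)+Z$ for a shift $Z$. Apply Claim A.1(c) with $a=e^{5\gamma/2+v_*(h)}$, and use $e^{-1/\lambda}\le\lambda$.

For the lower bound, let $I$ be a nonempty proper set of classes and put $w_I=\log\big(\sum_{k\in I}p_k/\sum_{k\notin I}p_k\big)$. Then $v_*\ge-|w_I|$ everywhere. We can choose $I$ so that

$$
|w_I(h)|\le\log3+\max\{0,-v_*(h)\}.
$$

Indeed, if $p_j(h)\ge1/2$ for some $j$, take $I=\{j\}$. Otherwise, add classes to $I$ until its mass first reaches $1/4$.

The increment $w_I(h+\xi)-w_I(h)$ is a difference of two shifts. By Claim A.1(c), its absolute value is at most $\gamma$ with probability at least $1-2/e$. On that event $\tilde\psi(h+\xi)\ge\psi(h)/3$. This proves (A.7).

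Now let $U=W+\sqrt\lambda\,\sigma G$. Let $X$ and $X'$ be the expected sums of $\tilde\psi(U;\cdot)$ over the training and test halves. Apply Claim A.2 with $a_i=\tilde\psi(U;z_i^+)-\tilde\psi(U;z_i^-)$. Since $0\le\tilde\psi\le1$,

$$
X'-X\le\sqrt{(2D+d/\lambda)(X+X')}.
$$

Hence $X'\le3X+2D+d/\lambda$. Applying both sides of (A.7) completes the proof. ∎

*Proof of Lemma A.3.* Let $u_i=\mathbb E[\epsilon_i\mid\epsilon_{<i}]$. The chain rule and Pinsker's inequality give $\sum_i\mathbb Eu_i^2\le2D$.

Given $\epsilon$, form $\epsilon'$ by independently flipping each coordinate that has the sign of $u_i$, with probability $|u_i|/(1+|u_i|)$. Then $\epsilon_i'$ is uniform given $(\epsilon_{<i},\epsilon'_{<i})$, so $\epsilon'$ is uniform. Also, $|\mathbb E[\epsilon_i-\epsilon_i'\mid\epsilon]|\le2|u_i|$. The result follows from Cauchy–Schwarz. ∎

### A.3 Proofs of the Helper Claims

We will use the following inequality, which holds because $T_c\ge1$:

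$$
c\,e^{-T_cu}\le\tau e^{-u}\qquad(u\ge1). \tag{A.8}
$$

*Proof of Claim A.1.* (a) Let $X=\xi_k-\xi_j$. Integrating its tail gives $\mathbb Ee^{X_+^2/(8s)}\le1+e$. Since $aX\le X_+^2/(8s)+2a^2s$, we get $\mathbb Ee^{aX}\le4e^{2a^2s}$, and likewise for $-X$. The maps $u\mapsto u^{\pm a}$ are convex, so Jensen's inequality gives $\mathbb Ee^{\pm aZ}\le4e^{2a^2s}$. The second moment bound follows from $\mathbb Ee^{|Z|-2s}\le8$.

(b) Use $|Z|\le\max_k|\xi_k-\xi_j|$, take a union bound, and integrate.

(c) In Regime I we have $s\le\gamma/32$, and all three statements follow from (a). In Regime II, (A.8) gives

$$
c\,e^{-\gamma^2/(16s)}=c\,e^{-2T_c\sigma^2/s}\le\tfrac12\tau^2e^{-2\sigma^2/s}.
$$

The three statements now follow from (b) with $\rho=\gamma/2$. For the last one, note that the minimum is at most $a$ when $|Z|\le\gamma/2$, and at most $3|Z|/\gamma$ otherwise. ∎

*Proof of Claim A.2.* Let $\pi$ be the product of the uniform law on signs, the law of $Y$, and $N(0,tI)$. The law of $(\epsilon,Y,U)$ has KL divergence at most $I_0=D+H+A^2/(2t)$ from $\pi$.

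For $u>0$, the variable $\exp(u\sum_i\epsilon_ia_i-\frac{u^2}2\sum_ia_i^2)$ has mean at most $1$ under $\pi$. The variational formula for KL divergence gives

$$
\mathbb E\sum_i\epsilon_ia_i\le \frac{I_0}u+\frac u2\,\mathbb E\sum_ia_i^2 .
$$

Optimize over $u$. For the last statement, omit $U$ from the argument. ∎

*Proof of Claim A.3.* Choose $J$ with $s_J\ge2A^2$, and let $\mathcal P_J$ be trivial. Coordinate differences of $(W-\mathbb EW)x$ are at most $2\sqrt2A\le2\sqrt{s_J}$, so (b) holds at level $J$.

Define $\mathcal E(\mathcal P)=\mathbb E\|\mathbb E[W\mid\mathcal P]\|_F^2\in[0,A^2]$. For $k=J-1,\dots,0$, let $\mathcal P_k$ maximize

$$
\mathcal E(\mathcal P)-2s_kH(\mathcal P)
$$

among the refinements of $\mathcal P_{k+1}$. Comparing with $\mathcal P_{k+1}$ itself gives $2s_k(H_k-H_{k+1})\le\mathcal E(\mathcal P_k)-\mathcal E(\mathcal P_{k+1})$. Therefore

$$
\sum_ks_kH_k=\sum_{l<J}(H_l-H_{l+1})\sum_{k\le l}s_k\le\sum_{l<J}2s_l(H_l-H_{l+1})\le A^2,
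$$

which proves (a).

For (b), fix a cell of $\mathcal P_k$ with probability $w>0$ and conditional mean $\bar W$. Suppose the event $\langle W-\bar W,(e_l-e_j)x^\top\rangle\ge r$ has conditional probability $u>0$, where $r>0$. The inner product has conditional mean zero, so $u<1$.

The mean of $W$ on this event is at distance at least $r/\sqrt2$ from $\bar W$. Splitting the cell along the event thus raises $\mathcal E$ by at least $wur^2/2$. It raises the entropy by at most $wu\log(e/u)$. By maximality, $r^2/2\le2s_k\log(e/u)$. Hence $u\le e^{1-r^2/(4s_k)}$. ∎

*Proof of Claim A.4.* Let $\phi(v)=\chi(\log(1+e^v))$. This function is nondecreasing and $1$-Lipschitz. Concavity of $\chi$ and of $\log(1+\cdot)$ gives $\phi(v+u)\le e^u\phi(v)$ for $u\ge0$. Write $s=s_k$, $v=v_y(h)$ and $X=f(h+\xi)=\phi(v+Z)$, where $Z$ is a shift.

**Regime I.** Take $V_k(r)=(r\wedge s_k)^2$. Summing two geometric series gives

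$$
\sum_kV_k(r)/s_k\le4r(r\wedge\sigma^2)/\sigma^2\le8rb/\sigma^2 .
$$

Put $X_0=\phi(v-5s)$. By Claim A.1(a), $\Pr(Z<-5s)\le8e^{-3s}<1/2$. Hence $(X_0\wedge s)^2\le2\mathbb E(X\wedge s)^2$.

If $X_0\ge s$, it suffices to note that $\operatorname{Var}X\le\mathbb EZ^2\lesssim s^2$.

Suppose instead that $X_0<s$. On $\{Z\le28s\}$ we have $X\le34s$, so $X\le34(X\wedge s)$. On the complement we have $X\le e^{Z+5s}X_0$, so

$$
\mathbb E[X^2;Z>28s]\le X_0^2e^{-18s}\,\mathbb Ee^{3Z}\le8X_0^2 .
$$

Thus $\mathbb EX^2\lesssim\mathbb E(X\wedge s)^2$.

**Regime II.** Let $\rho=2^{2k/3}\gamma$ and $b_k=2^{2k/3}b\ge B\wedge\rho$. Take

$$
V_k(r)=b_kr+b_k^2\,\tau\exp(-2^{k/3}).
$$

The required sum holds because $\sum_k2^{-k/3}$ and $\sum_k2^{k/3}\exp(-2^{k/3})$ converge.

Put $X_0=\phi(v-\rho)$. On $\{|Z|\le\rho\}$ we have $0\le X-X_0\le X\wedge2b_k$, so $(X-X_0)^2\le2b_kX$. On the complement we have $|X-X_0|\le2(B\wedge|Z|)$. By Claim A.1(b),

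$$
\operatorname{Var}X\le\mathbb E(X-X_0)^2\lesssim b_k\mathbb EX+b_k^2\,c\,e^{-\rho^2/(4s)}.
$$

Since $\rho^2/(4s)=8\cdot2^{k/3}T_c$, the claim follows from (A.8). ∎

*Proof of Claim A.5.* Let $j$ be a most likely class at $h$, and let $\xi\sim N(0,uI)$ for an arbitrary $u\le t$. Put $V=v_j(h+\xi)$ and $Z=V-v_j(h)$.

If $\psi(h)<1$, then $v_j(h)<-\gamma$ and $e^{V+\gamma/2}=\psi(h)e^{Z-\gamma/2}$. In this situation we distinguish three cases:

- (i) $y=j$;
- (ii) $y\ne j$ and $B\le\gamma/4$;
- (iii) $y\ne j$ and $B>\gamma/4$.

In cases (ii) and (iii), (2.1) gives $f(h)\ge b$. In case (ii), it also shows that $\ell_y(h+\xi)\le2B$ implies $V\ge-\gamma/2$. In case (iii) we have $\sigma^2\le16bB$, so

$$
t/B\lesssim(t/\sigma^2)(f(h)\wedge b). \tag{A.9}
$$

**Proof of (A.3) for $t\le1$.** Let $\mathcal Lf=\operatorname{tr}\nabla^2f$. The heat equation gives $Q_rf-f=\frac12\int_0^rQ_w\mathcal Lf\,dw$. By Jensen's inequality, the left side of (A.3) is at most $\frac t2\sup_{u\le t}\|\mathcal Lf(h+\xi)\|_{L^2}$. The chain rule gives

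$$
|\mathcal Lf|\le1-\|p\|^2+\tfrac4B\mathbf 1\{B\le\ell_y\le2B\}.
$$

This is at most $5$, which suffices when $\psi(h)=1$.

Otherwise, at $h+\xi$ we have $1-\|p\|^2\le2e^V$ by (2.2). In cases (i) and (ii), the indicator is at most $e^{V+\gamma/2}$. Claim A.1(a) gives $\|e^{V+\gamma/2}\|_{L^2}\lesssim\psi(h)$. In case (iii), the indicator term is covered by (A.9).

**Proof of (A.3) for $t>1$.** The operator $Q_r$ fixes affine functions. For any affine $\mathcal A$, the left side of (A.3) is therefore at most $2\sup_{u\le t}\|f(h+\xi)-\mathcal A(\xi)\|_{L^2}$.

For every $h$, Claim A.1(c) gives

$$
\|f(h+\xi)-f(h)\|_{L^2}\le2B\wedge\|v_y(h+\xi)-v_y(h)\|_{L^2}\lesssim b. \tag{A.10}
$$

So $\mathcal A=f(h)$ suffices when $\psi(h)=1$. Otherwise, note that $\ell_j(h+\xi)\le e^V\wedge(1+|Z|)$, and choose $\mathcal A$ as follows.

- In case (i), take $\mathcal A=0$. The error is at most $2B\wedge\ell_j(h+\xi)$.
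- In case (ii), take $\mathcal A=\chi(2B)$. The error is at most $2B\,\mathbf 1\{V\ge-\gamma/2\}$.
- In case (iii), let $a=h_j-h_y$ and take $\mathcal A(\xi)=\chi(a)+\chi'(a)(\xi_j-\xi_y)$. By (2.1) and Taylor's theorem, the error is at most $\ell_j(h+\xi)+(\xi_j-\xi_y)^2/B$.

The quadratic term in case (iii) has $L^2$ norm $\lesssim t/B$ and is covered by (A.9). Every other error term is

$$
\lesssim b\min\{\psi(h)e^{|Z|-\gamma/2},\,1+|Z|/\gamma\}.
$$

Claim A.1(c) now gives (A.3).

**Proof of (A.4).** If $\psi(h)=1$ or $f(h)\ge b$, use (A.10). The only remaining case is (i). There $f(h)\le\psi(h)$, and the preceding estimate gives $\|f(h+\xi)\|_{L^2}\lesssim b(\psi(h)+\tau)$. Neither this estimate nor (A.10) used $t>1$, so (A.4) follows. ∎

### A.4 Proof of Corollary 3.1

Let $R$ be the smallest $r\ge0$ with $P(\|x\|>r)\le\log(2/\delta)/n$. If $R>0$, then $P(\|x\|\ge R)\ge\log(2/\delta)/n$. Hence $\kappa\ge R$ with probability at least $1-\delta/2$, and we work on this event. Assign zero loss and zero Hessian to examples with $\|x\|>R$, as in the remark above. This lowers $L_P$ by at most $\zeta$.

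Let $\eta_R(\nu)$ be $\eta_W$ with $\kappa$ replaced by $R$ and $\nu(W)$ replaced by $\nu$. It is continuous and nondecreasing in $\nu$, and it tends to $0$ as $\nu\to0$. It is also nondecreasing in $R$, because $u/\log^2(e+u)$ is increasing. For every $L$, it is an upper bound on the $\eta$ of Theorem 3.1.

Let $J=\lceil\log_2n\rceil$. For $0\le j\le J$, let $\nu_j$ be the largest $\nu\in(0,1]$ with $\eta_R(\nu)\le2^{-j}B$. Apply Theorem 3.1 to all pairs $(L,\nu)=(2^{-i}B,\nu_j)$ with $0\le i,j\le J$, each with failure probability $\delta/(2(J+1)^2)$. The resulting confidence terms are $\lesssim\zeta'$.

Now fix $W$. If $\eta_W>B$, there is nothing to prove. Otherwise, take the largest $i,j\le J$ with $L_n(W)\le2^{-i}B$ and $\eta_W\le2^{-j}B$. Then

$$
\nu(W)\le\nu_j,\qquad 2^{-i}B\le2L_n(W)+B/n,\qquad 2^{-j}B\le2\eta_W+B/n .
$$

The bound for this pair gives the first statement. The second follows from the AM–GM inequality. ∎

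### A.5 Comparison with the Earlier Bound

Put $w=\max\{B,1\}\log^3(nc)$ and $\beta=BA^2\theta/n=w(B\wedge1)\hat\alpha$. Considering $\nu(W)\ge\beta$ and $\nu(W)<\beta$ separately, the second and third terms of (1.1) sum to

$$
\sqrt{\beta\nu(W)}+\frac\beta{1+\log^2(\beta/\nu(W))}\gtrsim\frac\beta{\log^2(e+\beta/\nu(W))}\ge\frac\beta{(\Lambda_W+\log w)^2}.
$$

If $\log w\le\Lambda_W$, the right side is $\gtrsim\eta_W\log^2(nc)$, because $T_0\lesssim\log(nc)$. Otherwise it is

$$
\gtrsim(B\wedge1)\hat\alpha\,\frac w{\log^2w}\gtrsim\eta_Ww^{2/3}\ge\eta_W\log^2(nc).
$$

## B Proof of Theorem 3.2

We construct weights that are confident on every input, but wrong on inputs that happen to be undersampled.

Fix $S\ge1$, and consider an input of probability $\rho/n\le1/2$ that appears $X$ times in the sample. We use two cases. In the *sparse* case, $\rho=S/4$, and the input is *light* if $X=0$. In the *dense* case, $\rho\ge13S$, and the input is *light* if $X\le\rho-\sqrt{\rho S}/5$. In both cases a light input has $\rho-X\ge\sqrt{\rho S}/5$.

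**Claim B.1.** *In both cases, the input is light with probability at least $e^{-27-S/2}$.*

*Proof.* In the sparse case, $\Pr(X=0)\ge e^{-2\rho}$. In the dense case, we use the reverse Chernoff bound of Klein and Young (2015). It states that $\Pr(X\le(1-a)\rho)\ge e^{-9a^2\rho}$ whenever $0<a\le1/2$, $\rho/n\le1/2$ and $a^2\rho\ge3$. Choose $a^2\rho=3+S/18$. ∎

*Proof of Theorem 3.2.* Let $\Gamma=A/10$. For large $C$, we have $\log c\le\Gamma$ and $4e^{-\Gamma}\le\nu/2$. We will choose integers $k,m\ge1$ and a margin $\gamma\ge2$ with $\gamma\sqrt k\le\Gamma$.

**Construction.** Every label equals $1$. Take orthonormal vectors $u_0,u_*,u_1,\dots,u_{km}$. Each *rare* input $(u_0+u_j)/\sqrt2$, for $j\in[km]$, has probability $\rho/n$. The remaining mass is on the *common* input $(u_0+u_*)/\sqrt2$. Let $q=km\rho/n$ and $\hat q$ be the population and empirical masses of the rare inputs.

Put $M=\Gamma+\log c$. For a set $F$ of at most $k$ rare inputs, let $W$ have the two nonzero rows

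$$
w_1=\sqrt2\Big((M+\gamma)u_0+(\Gamma-\gamma)u_*-2\gamma\sum_{j\in F}u_j\Big),\qquad w_2=\sqrt2Mu_0 .
$$

Then $\|W^\top\|_{2,1}\le\sqrt2(2M+\Gamma+2\gamma\sqrt k)\le7\sqrt2\,\Gamma\le A$.

The margin $t=h_1-h_2$ equals $\Gamma$ on the common input, $-\gamma$ on $F$, and $\gamma$ on the other rare inputs. At margin $t$, the Hessian trace is at most $4e^{-|t|}$. The truncated loss is $\beta(t)=B\wedge\log(1+\omega e^{-t})$, where $\omega=1+(c-2)e^{-M}\in[1,2]$. Writing $P_n$ for the empirical distribution, we obtain

$$
\nu(W)\le4e^{-\gamma}\hat q+\nu/2,\qquad L_n(W)\le\beta(-\gamma)P_n(F)+2e^{-\gamma}\hat q+\nu/4, \tag{B.1}
$$

$$
L_P(W)-L_n(W)=\big(\beta(-\gamma)-\beta(\gamma)\big)\big(P(F)-P_n(F)\big)+\big(\beta(\gamma)-\beta(\Gamma)\big)(q-\hat q). \tag{B.2}
$$

Moreover, $\beta(-\gamma)-\beta(\gamma)\ge(B\wedge\gamma)/2$.

**The complexity term.** Let $C_1$ be a large constant, fixed before $C$. Set

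$$
b=B\wedge\Lambda,\quad S=\Lambda\wedge\log(e/\tau),\quad\gamma=C_1\Lambda,\quad k=\lfloor\Gamma^2/\gamma^2\rfloor,\quad m=\lceil e^{27+S/2}\rceil .
$$

Since $\Lambda\le\log(1/\nu)+\log(4+A^2)$, taking $C$ large ensures $k\ge1$. Thus $bkS/n\asymp\eta_-$. Let $\rho=Ln/(C_1^2bk)$ if this is at least $13S$, and let $\rho=S/4$ otherwise.

Put $\tau'=\max\{L/b,\alpha/\Lambda^2\}$. Since $L\le1$ and $\eta_-\le1$, we have $\tau'\le\tau\le e^{1-S}$. Also, $\tau'\le L+\alpha\le e^\Lambda\nu$. Hence

$$
q\le mS\tau'/C_1^2\le e^{28+S}\tau'/C_1^2\le\min\{1/2,\ e^{2\Lambda}\nu\}.
$$

In particular, the distribution is well defined.

Divide the rare inputs into $k$ groups of size $m$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so the probability that all counts in a group exceed a threshold is at most the product of the individual probabilities. By Claim B.1, a group has no light input with probability at most $(1-1/m)^m\le1/e$.

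Let $F$ contain one light input from each group that has one. By Markov's inequality, $|F|\ge k/4$ with probability at least $1/2$. By Markov's and Chebyshev's inequalities, each of $\hat q\le8q$ and $|q-\hat q|\le\sqrt{8q/n}$ holds with probability at least $7/8$. All three events hold together with probability at least $1/4$, and we work on their intersection.

For large $C_1$, we have $4e^{-\gamma}\hat q\le32e^{(2-C_1)\Lambda}\nu\le\nu/2$. The term $\beta(-\gamma)P_n(F)$ is zero in the sparse case, and at most $2C_1b\,k\rho/n\le L/2$ in the dense case. So (B.1) gives $\nu(W)\le\nu$ and $L_n(W)\le L$. By (B.2),

$$
L_P(W)-L_n(W)\ge\frac{bk\sqrt{\rho S}}{40n}-\frac{2e^{-\gamma}\sqrt{8km\rho}}n\ge\frac{bk\sqrt{\rho S}}{80n}.
$$

In the dense case, this is of order $\sqrt{L\eta_-}$, and $L\gtrsim\eta_-$. In the sparse case, it is of order $\eta_-$, and $L\lesssim\eta_-$. Either way, the gap is $\gtrsim\sqrt{L\eta_-}+\eta_-$.

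**The confidence term.** Since $\Lambda\le A$ and $B\le3A$, we have $B/n\lesssim\eta_-$. The preceding construction therefore suffices if $\delta>e^{-54}$ or $\zeta\le\eta_-$.

Otherwise, take $S=\log(1/\delta)$, $k=m=1$ and $\gamma=\Gamma$, and let $F$ contain the single rare input. Let $\rho=Ln/(2B)$ if this is at least $13S$, and let $\rho=S/4$ otherwise. The assumptions $L\le1\le B$ and $\zeta\le1$ give $\rho\le n/2$.

By Claim B.1, the rare input is light with probability at least $e^{-27-S/2}\ge\delta$. On that event, (B.1) gives $\nu(W)\le\nu$ and $L_n(W)\le L$. The second term of (B.2) vanishes, and $B\wedge\Gamma\ge B/30$. Hence

$$
L_P(W)-L_n(W)\gtrsim\frac{B\sqrt{\rho S}}n\asymp\sqrt{L\zeta}+\zeta .
$$

Since $\zeta>\eta_-$ in this case, the theorem follows. ∎
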